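# Independence Certifies Invariance for Subgraph Masks under Randomly Pooled Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph learning seeks a subgraph whose relation to the label is the same in every environment, usually without environment labels. This is impossible in the worst case, so existing methods rely on assumptions that the data cannot confirm. We show that pooled data can nevertheless carry a certificate of invariance. We study featurizers that are *masks*, which split a fixed encoding of the graph into a part and its complement. The hidden environments are arbitrary, apart from common label frequencies. Only their mixing proportions are randomly perturbed. With high probability, *every* mask whose two parts are nearly independent within a class of the pooled data has one part that is nearly invariant in that class. The rate is polynomial and does not depend on the size of the graphs or the number of masks. We derive a bound on the risk in the worst hidden environment, with sample complexity polynomial in the description lengths of graphs and models. The bound is minimax optimal in the limit of small perturbations, and it is useful when the data split into several independent blocks. If the spurious subgraph occupies its own sites of the encoding and varies sufficiently in training, we also obtain guarantees for unseen environments. The results are statistical: we give no polynomial-time algorithm.

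## 1 Introduction

Chen et al. [1] brought the invariance principle [2, 3] to graph classification. In their model a graph consists of an invariant subgraph $G_c$ and a spurious subgraph $G_s$, and only $G_s$ responds to the environment. Their method, CIGA, splits each graph into an estimate of $G_c$ and its complement, without observing environments.

Lin et al. [4] and Chen et al. [5] showed that models with different invariant parts can have the same pooled distribution. Methods therefore assume in advance that the spurious part is, for example, noisier, more predictive or larger. This leaves a basic question:

> *Can pooled graphs provide evidence of invariance across environments that were never labelled?*

We answer it positively for mask featurizers, when the proportions of the environments are slightly random. An environment that moves two parts of a graph makes them dependent in the pool, unless the proportions cancel this dependence. For one fixed split, cancellation is rare. A learner, however, searches through exponentially many splits and could find one that cancels at the given proportions. Our main theorem shows that this search almost always fails.

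- **Independence certifies invariance** (Theorems 3.1 and 3.2). Uniformly over all masks, near-independence in the pool implies near-invariance of one side. The bound is dimension-free.
- **Polynomially many samples suffice** (Theorem 3.3). A finite family of tests certifies the risk in the worst training environment, with no model of the graph distribution.
- **The certificate is tight** (Theorem 3.6). As the perturbation vanishes, no learner can guarantee less, even from the exact pooled law.
- **The spurious subgraph lies in one block** (Corollary 3.5), provided that it occupies its own sites and varies sufficiently. A vote among the blocks then transfers to unseen environments.

The main theorem depends on two choices made in [1]: the featurizer *selects* rather than transforms, and the *complement* enters the objective. It is false if either is dropped (Section 2.3).

**Related Work.** To separate the two subgraphs, CIGA assumes that the invariant part has lower entropy given the label [1]. DisC assumes that the spurious part dominates [6]. GALA uses conditions on variation together with an assistant model [5]. CIG assumes that the remainder is independent of the label given $G_c$ [7]. DIR and GREA exchange subgraphs between examples to create new environments [8, 9]. We use the same exchange as a test.

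The dependence created by pooling was computed by Yule [10]. The closest recent work is by Kanamori et al. [11]. Under rank and no-cancellation conditions, they determine which affine combinations of mixture components are independent, either fully or on a given pair of coordinates. Exact cancellations are known to be atypical [12], but approximate ones become common when many independence statements are considered together [13]. Theorem 3.1 shows that statements about a mask and its complement avoid this problem. It is a dimension-free, approximate analogue of the Bertini–Stein bound on the number of reducible fibres of a polynomial [14].

Our proofs use the Hoeffding–Efron–Stein decomposition [15] and the boosting and multiplicative-weights arguments of [16, 17]. Voting over disjoint parts is a standard device in certified robustness [18]. We know of no earlier bound that is uniform over all masks for arbitrary environments.

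## 2 Pooled Graph Data through the Lens of Independence

### 2.1 Problem Setup

A fixed encoding maps each graph to an array $x=(x_i)_{i\in I}$ in a finite product space $\Omega$. We call the coordinates *sites*. They may record edges on a fixed vertex set, counts of fragment types, or counts of rooted $r$-hop neighbourhood types.

A *mask* is a set $A\subseteq I$. It splits $x$ into $x_A$ and $x_{A^c}$. In the neighbourhood encoding, thresholding the node scores of an $r$-layer message-passing network is a mask.

Training graphs lie in a known set $\mathcal X\subseteq\Omega$ with $|\mathcal X|\ge3$. The set $I$ may be enormous, while $\log|\mathcal X|$ is only the description length of one graph.

There are $K$ classes and $m$ hidden training environments. Environment $e$ has class-conditional laws $P_e^y$ on $\mathcal X$. The label frequencies $p_y$ do not depend on $e$, as in the causal models of [1], and we treat them as known. For a possibly randomized classifier $h$ on $\Omega$, let $\ell_{h,y}(x)=\Pr[h(x)\ne y]$. Its risk in environment $e$ is $R^e(h)=\sum_yp_yP_e^y(\ell_{h,y})$.

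For a signed measure $\mu$, write $\mu_A$ for its marginal on $A$ and $\|\mu\|$ for its $\ell_1$ norm. A *test* is a function $f:\Omega\to[-1,1]$. For a family $\mathcal F$ of tests, $\|\mu\|_{\mathcal F}=\max_{f\in\mathcal F}|\mu(f)|$. Put
$$\mu\otimes_A\nu=\mu_A\times\nu_{A^c},\qquad D_A(P)=P-P\otimes_AP .$$
Thus $D_A(P)$ compares real graphs with graphs recombined from two independent ones. With $\rho=P-P'$,
$$D_A(P)-D_A(P')=\rho-\rho\otimes_AP-P'\otimes_A\rho. \tag{1}$$
For probability laws, the norm of this difference is at most $3\|\rho\|$.

### 2.2 Data Generation Process

The learner samples from the pooled laws $P^y=\sum_e\pi_eP_e^y$.

**Assumption 2.1 (Perturbed Proportions).** The environments and a probability vector $a$ are fixed arbitrarily. Then $\pi_e\propto a_e+\sigma u_e$, where $0<\sigma\le1/m$ and the $u_e$ are independent and uniform on $[0,1]$.

The next assumption is used only for unseen environments and for identification.

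**Assumption 2.2 (Aligned Causal Model).** The sites split as $I=A_c\sqcup A_s$ with $A_s\neq\emptyset$, and the law of $(X_{A_c},Y)$ is the same in all training and test environments.

This allows the fully informative (FIIF), partially informative (PIIF) and mixed interactions of [1]. The model is *PIIF* if, in addition, $X_{A_s}\perp X_{A_c}\mid Y$ in each environment.

Assumption 2.2 does restrict the encoding. It holds, for instance, if $G_c$ and $G_s$ are joined by a bridge, the sites count types of 2-edge-connected components, and the two subgraphs use different types.

### 2.3 Challenges of Certifying Invariance

**Does intra-class mutual information suffice?** CIGAv1 maximizes $I(\widehat G_c;Y)$ among size-bounded subgraphs that maximize $I(\widehat G_c;\widetilde G_c\mid Y)$, where $\widetilde G_c$ is extracted from a second graph of the same class. For independently drawn graphs the latter quantity is zero for every featurizer. Theorem 3.1(i) of [1] then fails, as the following example shows.

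Let $Y$ be a fair bit, and let each graph have two nodes. The invariant node carries $C$, which is $Y$ flipped with probability $1/4$. The spurious node carries $S$, which consists of a fair noise bit and of $Y$ flipped with probability $0.05$ or $0.15$, in two equally likely environments. Then $H(C\mid Y)<H(S\mid Y)$, as required in [1].

An optimal one-node featurizer has $H(Y\mid\widehat G_c)\le H(Y\mid S)<0.47$ bits. Its Bayes error is at most half of this, hence below $1/4$. A minimax classifier must output $C$, as environments with constant $S$ show, so its pooled error is exactly $1/4$. This example concerns the stated objective, not the contrastive loss used in the experiments of [1].

**What does one fixed mask reveal?** For $P_t=(1-t)P_0+tP_1$, Yule's identity reads
$$D_A(P_t)=(1-t)D_A(P_0)+tD_A(P_1)+t(1-t)\,(P_1-P_0)\otimes_A(P_1-P_0). \tag{2}$$
This is quadratic in $t$. If it vanishes at three proportions, it vanishes identically, and then $P_0$ and $P_1$ agree on $A$ or on $A^c$.

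Exceptional proportions do occur. On $\{\pm1\}^2$, let
$$P_t(x)=\tfrac14\big(1+(t-\tfrac12)(x_1+x_2)\big). \tag{3}$$
Both sites vary with the environment, yet $\|D_{\{1\}}(P_t)\|=(t-\frac12)^2$ vanishes for balanced pooling. Some condition on the proportions is therefore needed.

**Does the argument survive a search over featurizers?** In general it does not.

*Transforming breaks it.* Let $P_0$ and $P_1$ be uniform on $[0,1]$ and $[1,2]$, and let $0<t\le1/4$. The distribution function of $P_t$ maps the data invertibly to a uniform variable, as in [19]. Its first binary digit is independent of the remaining digits. But the first two digits are fair in the pool and both equal $1$ under $P_1$. So for every such $t$, both sides of an independent split vary.

*Discarding breaks it.* For each $t$ in a fine grid of $(0,1/4]$, add two sites distributed like these two digits. At every $t\in(0,1/4]$, some pair of sites is nearly independent although both sites vary.

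## 3 An Independence Principle for OOD Generalization on Graphs

### 3.1 Independence Certifies Invariance

For masks tested against their complements, the exceptional proportions of *all* masks together form a small set.

**Theorem 3.1 (Few Proportions Are Exceptional).** There is an absolute constant $C_0$ with the following property. Let $P_0,P_1$ be any laws on $\Omega$, let $\alpha,\delta\in(0,1/2]$, and let $\varepsilon>0$. The set of $t\in[\alpha,1-\alpha]$ for which some mask $A$ satisfies
$$\|D_A(P_t)\|\le\varepsilon\qquad\text{and}\qquad\max_{u\in[0,1]}\|D_A(P_u)\|>\delta$$
has Lebesgue measure at most $C_0(\alpha^2\delta)^{-14}\sqrt\varepsilon$.

Example (3) shows that the exponent of $\varepsilon$ is optimal.

The idea of the proof is as follows. Many exceptional proportions would give many masks that are independent at nearby points of the segment. Each mask defines a projection onto the interactions that cross it, and these projections nearly commute. Let $s$ be the score function of the segment. The product of any three of the projections nearly annihilates both $s$ and $s^2$. A counting inequality then gives one mask across which $s$ and $s^2$ are both nearly additive. This forces $s$ to depend essentially on one side, so that mask stays independent along the whole segment. Appendix A gives the details.

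From now on, let $\delta,\beta\in(0,1/2]$ and $\Lambda=mK/(\sigma\delta\beta)$.

**Theorem 3.2 (Independence Certifies Invariance).** There is an absolute constant $c$ such that, under Assumption 2.1, the following holds with probability at least $1-\beta$. For every class $y$ and every mask $A$ with $\|D_A(P^y)\|\le\Lambda^{-c}$:

(i) $\|D_A(P_e^y)\|\le\delta$ for every environment $e$;

(ii) one of the sides $T\in\{A,A^c\}$ satisfies $\|(P_e^y-P_{e'}^y)_T\|\le\delta$ for all $e,e'$.

The proof is in Appendix B.

### 3.2 Certified Graph Learning Framework

Two obstacles separate Theorem 3.2 from a learner. The theorem does not say which side is invariant. Moreover, testing independence in $\ell_1$ needs a number of samples that grows as a power of the domain size [20], which is exponential in the graph size.

**Blocks.** Fix a finite class $\mathcal H$ of classifiers. Fix also a finite class $\mathcal M$ of masks that contains $\emptyset$ and is closed under complements. Both may consist of all finite-precision networks of a given size. A *block system* $\mathcal B$ is a chain $\emptyset=T_0\subset\dots\subset T_k=I$ in $\mathcal M$, with blocks $B_j=T_j\setminus T_{j-1}$.

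If the blocks are independent, the environments can move essentially only one of them in each class. We therefore protect against every choice of that block:
$$R^\dagger(h,\mathcal B)=\sum_yp_y\,\max_{j\le k}\,\max_{z\in\mathcal X}\ \mathbb E_{x\sim P^y}\,\ell_{h,y}(z_{B_j},x_{B_j^c}).$$

**Objective.** Let $\widehat P^y$ be the empirical law of $n$ independent pooled graphs of class $y$. Let $\widehat R^\dagger$ be $R^\dagger$ computed from these laws. Given tests $\mathcal T$ and a threshold $\varepsilon$, *accept* $A\in\mathcal M$ if $\|D_A(\widehat P^y)\|_{\mathcal T}\le\varepsilon/2$ for all $y$. Accept a block system if all its $T_j$ are accepted. The learner solves
$$\min_{h\in\mathcal H,\ \mathcal B}\ \widehat R^\dagger(h,\mathcal B)\quad\text{subject to $\mathcal B$ being accepted}. \tag{4}$$

### 3.3 Theoretical Analysis and Discussion

Let $L=\log|\mathcal M|+\log|\mathcal H|+\log^2|\mathcal X|$.

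**Theorem 3.3 (Certificate from Polynomially Many Samples).** There is an absolute constant $c$ with the following property. One can choose $\varepsilon\ge\Lambda^{-c}$ and a family $\mathcal T$ with $\log|\mathcal T|\le\Lambda^cL$, depending only on $\mathcal X,\mathcal M,\mathcal H$ and $m,K,\sigma,\delta,\beta$. Under Assumption 2.1, if $n\ge\Lambda^cL$, then with probability at least $1-\beta$:

(i) every $A\in\mathcal M$ with $D_A(P^y)=0$ for all $y$ is accepted;

(ii) every accepted $\mathcal B$ and every $h\in\mathcal H$ satisfy $\max_{e\le m}R^e(h)\le\widehat R^\dagger(h,\mathcal B)+\delta$;

(iii) a solution $\hat h$ of (4) satisfies $\max_{e\le m}R^e(\hat h)\le\min R^\dagger(h,\mathcal B)+2\delta$. The minimum is over $h\in\mathcal H$ and over block systems whose blocks are independent given $Y$ in the pool.

No causal model is assumed here. For unseen environments, the training environments must expose the spurious sites. We use a quantitative form of the variation sufficiency condition of [5].

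**Assumption 3.4 (Sufficient Variation).** There is a class $y_0$ with the following property. For every $A\in\mathcal M$ that meets $A_s$, some $h\in\mathcal H$ that reads only $A$ has class-$y_0$ error rates that differ by at least $\delta$ between two training environments.

**Corollary 3.5 (One Block Contains the Spurious Subgraph).** Suppose also that Assumptions 2.2 and 3.4 hold. Then the conclusions of Theorem 3.3 and the following hold together with probability at least $1-\beta$.

(i) In every accepted block system, one block contains $A_s$. Consider any plurality vote of deterministic classifiers that read one block each, with one vote per block. Its risk in every test environment is at most the pooled probability that the true label does not lead all others by at least three votes.

(ii) Suppose that the model is PIIF and $A_s\in\mathcal M$. Then $A_s$ is a minimal nonempty accepted mask, and every other such mask lies in $A_c$. Hence, if a score $\Phi$ is monotone under inclusion and $\Phi(A_s)>\Phi(A_c)$, then $A_s$ is the unique minimal nonempty accepted mask of largest score.

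Part (i) places no restriction on the test-time values of $X_{A_s}$. In part (ii), the score $\Phi(A)=H(X_A\mid Y)$ gives identification under the strict form of the entropy assumption of [1]. The score $I(X_A;Y)$ covers dominant spurious features, and the expected size of $X_A$ covers large ones. The cost of estimating $\Phi$ is not included in $n$.

Theorem 3.3 and Corollary 3.5 are proved in Appendix C. The last theorem, proved in Appendix D, shows that $R^\dagger$ is the right quantity.

**Theorem 3.6 (The Certificate Is Tight).** Let $\mathcal X=\Omega$. Let the $k$ blocks of $\mathcal B$ be independent under laws $\bar P^y$. Let $V$ be the minimum of $R^\dagger(h,\mathcal B)$ under these laws over all randomized classifiers. For each $\sigma\in(0,1/2]$ there is a random pair of PIIF environments satisfying Assumption 2.1 such that:

(i) the pooled laws have independent blocks and satisfy $\|P^y-\bar P^y\|\le2k^K\sigma$;

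(ii) every learner, even one given the pooled laws exactly, outputs $h$ with $\mathbb E\max_eR^e(h)\ge V-k^K\sigma$.

**Top-$k$ featurizers.** Many architectures give each site a fixed score and keep the present sites above a threshold that depends on the input. Suppose that, within a class, the two outputs are $\varepsilon$-close to independent, with $\varepsilon<1$. Then the featurizer agrees with a fixed mask with probability at least $1-2\sqrt\varepsilon$.

To see this, let $a$ be the least kept score and $b$ the greatest dropped score, with values $+\infty$ and $-\infty$ for empty parts. Since $a>b$, we have $\Pr[a\le\theta]\Pr[b\ge\theta]\le\varepsilon$ for all $\theta$. Take the largest $\theta$ with $\Pr[b\ge\theta]\ge\sqrt\varepsilon$, and use the mask of sites with score above $\theta$. That mask is $O(\sqrt\varepsilon)$-close to independent, so Theorem 3.2 extends to these featurizers with a larger $c$.

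**Limitations.** The exponents are large, and both the tests and (4) may take exponential time. The encoding must be fixed independently of the proportions. We do not know whether Theorem 3.1 extends to arbitrary input-dependent selection of sites.

## 4 Case Studies

We report no experiments. Two calculations with balanced binary labels show when the certificate is informative.

**Two blocks.** An adversary can replace the second block in class $0$ and the first block in class $1$, so that both classes have law $(P^0)_{B_1}\times(P^1)_{B_2}$. Hence $V=1/2$. This agrees with the impossibility result for two-piece graphs [5]. Here further information, such as the score in Corollary 3.5(ii), is necessary.

**Many blocks.** Let $G_c$ consist of $q$ motifs that are independent given $Y$. Suppose each predicts $Y$ with probability $1/2+\gamma$, where $\gamma q\ge2$. Add any PIIF spurious subgraph, however large or predictive. A classifier that reads the spurious subgraph can have zero training error and test risk $1$.

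For the vote among the $q+1$ blocks, Hoeffding's inequality bounds the quantity in Corollary 3.5(i) by $\exp(-2(\gamma q-2)^2/q)$. The learner never has to decide which block is spurious.

## 5 Conclusions

For masks and randomly perturbed proportions, independence in pooled data implies invariance of one side, at a dimension-free rate. This yields a worst-environment certificate from polynomially many samples. For data with given independent blocks, and in the limit of small perturbations, the best attainable guarantee is the risk under adversarial replacement of one block.

## Appendix A: Proof of Theorem 3.1

All constants in $O(\cdot)$ are absolute. For $\alpha,\delta\in(0,1/2]$, set
$$M=\lceil C_1(\alpha^2\delta)^{-2}\rceil,\qquad\eta=c_1M^{-3},$$
where $C_1$ is a sufficiently large absolute constant and $c_1$ a sufficiently small one.

**Lemma A.1.** Let $\omega>0$. Let $t_1,\dots,t_M\in[\alpha,1-\alpha]$ have pairwise distances in $[\alpha\omega,\alpha\eta]$. Suppose that masks $A_1,\dots,A_M$ satisfy $\|D_{A_i}(P_{t_i})\|\le(\eta\omega)^2$. Then some $i$ has $\|D_{A_i}(P_u)\|\le\delta$ for all $u\in[0,1]$.

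*Proof.* Let $P=P_{t_1}$. Define $s=\alpha(P_1-P_0)/P$ on the support of $P$, and $s=0$ elsewhere. Since $P\ge\alpha P_0$ and $P\ge\alpha P_1$, we have $|s|\le1$ and $P(s)=0$. Put
$$\mu_\tau=(1+\tau s)P=P_{t_1+\alpha\tau},\qquad\tau_i=(t_i-t_1)/\alpha .$$
The $\tau_i$ lie in $[-\eta,\eta]$ and are $\omega$-separated, so $\omega\le\eta$. By (1), $\|D_{A_i}(P)\|\le4\eta$ for every $i$.

**Step 1: product approximations.** For $J\subseteq[M]$ with $|J|\le3$, the masks $(A_i)_{i\in J}$ cut $I$ into at most eight cells. Let $Q_J$ be the product of the marginals of $P$ on these cells. Then $Q_\emptyset=P$ and $Q_{J\cup\{i\}}=Q_J\otimes_{A_i}Q_J$. Therefore $\|Q_{J\cup\{i\}}-P\|\le2\|Q_J-P\|+4\eta$, which gives
$$\|Q_J-P\|\le28\eta. \tag{5}$$

For $z\in\Omega$ and $T\subseteq I$, define $(\mathsf s_T^zf)(x)=f(z_T,x_{T^c})$. Then $\mathsf s^z_T\mathsf s^z_{T'}=\mathsf s^z_{T\cup T'}$. So for fixed $z$ the operators
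$$\Delta_i^z=(1-\mathsf s^z_{A_i})(1-\mathsf s^z_{A_i^c})$$
commute. Moreover, $\Delta^z_i$ annihilates every function of the form $f(x_{A_i})+g(x_{A_i^c})$.

For a law $Q$, let $\Pi_i^Q=\mathbb E_{z\sim Q}\Delta_i^z$, and write $\Pi_i=\Pi_i^P$. As operators for the supremum norm,
$$\|\Pi_i^Q\|\le4,\qquad\|\Pi_i^Q-\Pi_i\|\le3\|Q-P\|. \tag{6}$$

Take $Q=Q_J$, and let $T$ be a union of cells. Then $E_T=\mathbb E_{z\sim Q}\mathsf s_T^z$ is conditional expectation given $x_{T^c}$, and $E_TE_{T'}=E_{T\cup T'}$. Hence the $\Pi_i^Q$ with $i\in J$ are commuting orthogonal projections of $L^2(Q)$, and
$$\prod_{i\in J}\Pi_i^Q=\mathbb E_{z\sim Q}\prod_{i\in J}\Delta_i^z. \tag{7}$$
For $v\in\{s,s^2\}$, define
$$\kappa_v(J)=\Big\langle v,\prod_{i\in J}\Pi_i^{Q_J}v\Big\rangle_{Q_J}\in[0,1].$$

**Step 2: $\kappa_v(J)=O(\eta)$ when $|J|=3$.** Let $Q=Q_J$ and $\theta=\eta\omega^2$. For $i\in J$, let $\nu_i=\mu_{\tau_i}\otimes_{A_i}\mu_{\tau_i}$. Call $x$ *good* if $P(x)>0$ and
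$$|\log\mu_{\tau_i}(x)-\log\nu_i(x)|\le\theta\quad\text{for all }i\in J.$$
At a point of the support where this inequality fails for $i$, we have $|\mu_{\tau_i}(x)-\nu_i(x)|\ge\theta\mu_{\tau_i}(x)/2$. Such points have $\mu_{\tau_i}$-mass at most $2(\eta\omega)^2/\theta=2\eta$. By (5) and $\|\mu_{\tau_i}-P\|\le\eta$, a sample from $Q$ is good with probability $1-O(\eta)$.

Draw $x,z$ independently from $Q$. There are at most 256 hybrids $(z_T,x_{T^c})$ with $T$ a union of cells, and each has law $Q$. With probability $1-O(\eta)$ they are all good. On that event, put $\Delta=\prod_{i\in J}\Delta_i^z$ and
$$\varphi(\tau)=(\Delta\log\mu_\tau)(x),\qquad|\tau|\le\eta .$$
This is a signed sum of 64 values at good points. Since $\Delta\log\nu_i=0$ there, we have $|\varphi(\tau_i)|\le64\theta$ for all three $i\in J$.

These three points are $\omega$-separated. The mean value theorem for divided differences gives $\xi,\xi'\in[-\eta,\eta]$ with
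$$|\varphi'(\xi)|=O(\theta/\omega)=O(\eta),\qquad|\varphi''(\xi')|=O(\theta/\omega^2)=O(\eta).$$
On the other hand, $\log\mu_\tau=\log P+\log(1+\tau s)$. So throughout $[-\eta,\eta]$,
$$\varphi'=(\Delta s)(x)+O(\eta),\qquad\varphi''=-(\Delta s^2)(x)+O(\eta).$$
Thus $|(\Delta v)(x)|=O(\eta)$ on the event, while $|\Delta v|\le64$ always. By (7), $\kappa_v(J)\le\mathbb E_{x,z}|(\Delta v)(x)|=O(\eta)$.

**Step 3: some mask has small interactions.** Let $N=\sum_{i\le M}\Pi_i$ and $w=(N-2)v$, so that $\|w\|_\infty=O(M)$. Each $\Pi_i^{Q_{\{i\}}}$ is positive semidefinite on $L^2(Q_{\{i\}})$. By (5) and (6), $\langle w,\Pi_iw\rangle_P\ge-O(M^2\eta)$. Hence
$$\langle w,(N+1)w\rangle_P\ge-O(M^3\eta). \tag{8}$$

Expand the left side into terms $\langle\Pi_iv,\Pi_j\Pi_kv\rangle_P$, in which any operator may be replaced by the identity. The absolute values of the coefficients sum to $O(M^3)$. If $J$ is the set of indices occurring in a term, then (5), (6) and Step 1 show that the term equals $\kappa_v(J)+O(\eta)$.

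The total coefficient of $\kappa_v(J)$ can therefore be found by treating the $\Pi_i$ as commuting idempotents. For such symbols,
$$(N-2)^2(N+1)=4-2N+N(N-1)(N-2)=4-2\sum_i\Pi_i+6\sum_{|J|=3}\prod_{i\in J}\Pi_i .$$
With (8) and Step 2, this gives $\sum_i\kappa_v(\{i\})\le2+O(M^3\eta)\le3$, by the choice of $c_1$. Add these bounds for $v=s$ and $v=s^2$. Some $i$ then has
$$\kappa_s(\{i\})+\kappa_{s^2}(\{i\})\le6/M. \tag{9}$$

**Step 4: this mask is nearly independent along the segment.** Let $A=A_i$, $Q=Q_{\{i\}}$ and $\Pi=\Pi_i^Q$. In $L^2(Q)$, decompose
$$s=s_0+f(x_A)+g(x_{A^c})+r,$$
where $s_0=Q(s)=O(\eta)$, the functions $f$ and $g$ have mean zero, and $r=\Pi s$. Then $|f|,|g|\le2$ and $|r|\le4$. By (9), $\|r\|_2$ and $\|\Pi s^2\|_2$ are $O(M^{-1/2})$.

We have $s^2=(s_0+f+g)^2+r(2s-r)$ and $\Pi[(s_0+f+g)^2]=2fg$. Hence
$$2\|fg\|_2\le\|\Pi s^2\|_2+6\|r\|_2=O(M^{-1/2}).$$

Fix $u\in[0,1]$ and put $\tau=(u-t_1)/\alpha$, so that $|\tau|\le1/\alpha$. The signed measure $\mu'=(1+\tau s)Q$ satisfies $\|\mu'-P_u\|=O(\eta/\alpha)=O(1)$. By (1), $\|D_A(P_u)-D_A(\mu')\|=O(\eta/\alpha)$. The density of $D_A(\mu')$ with respect to $Q$ is
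$$1+\tau s-(1+\tau s_0+\tau f)(1+\tau s_0+\tau g)=\tau r-\tau^2fg+O(\eta/\alpha^2).$$
Therefore $\|D_A(P_u)\|=O(\alpha^{-2}M^{-1/2})$, which is at most $\delta$ by the choice of $C_1$. ∎

**Lemma A.2.** Let $r>0$ and $0<d\le1$. A subset of $[0,1]$ of measure greater than $4Mr/d$ contains $M$ points with pairwise distances in $[r,d]$.

*Proof.* Cover $[0,1]$ by at most $2/d$ intervals of length $d$. One of them meets the set in measure greater than $2Mr$. Choose points there greedily. Each choice excludes measure at most $2r$. ∎

*Proof of Theorem 3.1.* Put $\omega=\sqrt\varepsilon/\eta$. By Lemma A.1, the exceptional set contains no $M$ points with pairwise distances in $[\alpha\omega,\alpha\eta]$. By Lemma A.2, its measure is at most
$$4M\omega/\eta=O(M^7\sqrt\varepsilon)=O\big((\alpha^2\delta)^{-14}\sqrt\varepsilon\big).\qquad∎$$

The theorem also holds for finitely many real-valued sites. Under refining dyadic quantizations, each $\|D_A(P_u)\|$ increases to its true value. An exceptional $t$ is thus exceptional for all sufficiently fine quantizations, and Fatou's lemma applies.

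## Appendix B: Proof of Theorem 3.2

**Lemma B.1.** For every pair of laws $(P_0,P_1)$ on $\mathcal X$, suppose a set of exceptional $t\in[0,1]$ of measure at most $\beta_0$ is given, depending measurably on the pair. Under Assumption 2.1, the following holds with probability at least $1-8Km^2\beta_0/\sigma$. For all $y,e,e'$, the law $P^y$ is a non-exceptional point of a segment with endpoint $P_1=(P_e^y+P_{e'}^y)/2$.

*Proof.* Fix $y,e,e'$. Let $W=a+\sigma u$, $b=|\{e,e'\}|$ and $v=\min(u_e,u_{e'})$. Obtain $W^\circ$ from $W$ by subtracting $\sigma v$ from each coordinate in $\{e,e'\}$. Its total mass $Z$ is at least $1$, and $Z+b\sigma v\le2$.

Let $P_0$ be the class-$y$ mixture with weights $W^\circ/Z$. Then $P^y=P_t$, where
$$t=\frac{b\sigma v}{Z+b\sigma v},\qquad\frac{dt}{dv}\ge\frac\sigma4 .$$
The vector $W^\circ$ is determined by $u_e-u_{e'}$ and the coordinates of $u$ outside $\{e,e'\}$. For fixed values of these, the exceptional $v$ have measure at most $4\beta_0/\sigma$.

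If $e=e'$, then $v$ is uniform. Otherwise $(u_e-u_{e'},v)$ has density at most $1$ on $[-1,1]\times[0,1]$. In both cases the failure probability is at most $8\beta_0/\sigma$. A union bound finishes the proof. ∎

**Lemma B.2.** If two pseudometrics satisfy $\min(d,d')\le r$ on every pair of points, then one of them has diameter at most $3r$.

*Proof.* We may assume that $d(e,e')>2r$ for some pair. Then $d'(e,e')\le r$. Every point has $d$-distance greater than $r$ from $e$ or from $e'$, and so has $d'$-distance at most $r$ from that point. Thus $d'$ has diameter at most $3r$. ∎

*Proof of Theorem 3.2.* Let $\delta_1=(\delta/9)^2$, $\beta_0=\sigma\beta/(8Km^2)$ and $\alpha=\beta_0/4$. Apply Theorem 3.1 with $\delta_1$ and $\varepsilon=\Lambda^{-c}$, and also declare every $t\notin[\alpha,1-\alpha]$ exceptional. For large $c$, the exceptional set has measure at most $\beta_0$.

On the event of Lemma B.1, every mask with $\|D_A(P^y)\|\le\varepsilon$ satisfies
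$$\|D_A((P^y_e+P^y_{e'})/2)\|\le\delta_1\quad\text{for all }e,e'.$$
Taking $e=e'$ gives (i). For $\rho=P_e^y-P^y_{e'}$, identity (2) at $t=1/2$ gives $\|\rho_A\|\,\|\rho_{A^c}\|\le8\delta_1$. Lemma B.2 with $r=3\sqrt{\delta_1}$ gives (ii). ∎

## Appendix C: Proofs of Theorem 3.3 and Corollary 3.5

### C.1 From total variation to a small family of tests

**Lemma C.1.** Let $\mathcal F$ be a finite family of tests, and let $\delta_1,\beta_0\in(0,1/2]$. There are $\varepsilon\in[(\delta_1\beta_0)^{O(1)},\delta_1]$ and a family $\mathcal T\supseteq\mathcal F$ with
$$\log|\mathcal T|\le(\delta_1\beta_0)^{-O(1)}\big(\log|\mathcal M|+\log|\mathcal F|+\log^2|\mathcal X|\big)$$
such that the following holds for all laws $P_0,P_1$ on $\mathcal X$. The set of $t\in[0,1]$ for which some $A\in\mathcal M$ has
$$\|D_A(P_t)\|_{\mathcal T}\le\varepsilon\qquad\text{and}\qquad\max_{u\in[0,1]}\|D_A(P_u)\|_{\mathcal F}>\delta_1$$
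has measure at most $\beta_0$.

*Proof.* Let $\alpha=\beta_0/8$. Take $M$ and $\eta$ as in Appendix A for the parameters $(\alpha,\delta_1/2)$. Put $\omega=\beta_0\eta/(32M)$ and $\varepsilon=(\eta\omega)^2/14$. Then $\varepsilon\le\alpha\omega\le\alpha\eta/2$ and $26\varepsilon\le\delta_1$.

**Construction.** A *configuration* is a list $(t_i,u_i,A_i,f_i)_{i\le M}$ in which:

- $t_i$ and $u_i$ are multiples of $\varepsilon$ in $[0,1]$;
- the $t_i$ lie in $[\alpha,1-\alpha]$ and have pairwise distances in $[\alpha\omega,\alpha\eta]$;
- $A_i\in\mathcal M$ and $f_i\in\mathcal F$.

For each configuration, consider a process that maintains two auxiliary laws $Q_0,Q_1$ on $\mathcal X$, both initially uniform. Write $Q_t=(1-t)Q_0+tQ_1$. By Lemma A.1, at least one of the following holds in each round.

(a) Some $i$ has $\|D_{A_i}(Q_{t_i})\|>14\varepsilon$. Set $A=A_i$, $t=t_i$ and $F=\operatorname{sign}D_A(Q_t)$.

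(b) Some $i$ has $\|D_{A_i}(Q_{u_i})\|\le\delta_1/2$. Set $A=A_i$, $t=u_i$ and $F=f_i$.

The process takes the first available option and outputs $F$. It then receives a *reply* $(j,g)$. Here $j\in\{0,1\}$, and $g$ is one of $\pm F$, $\pm F(\cdot_A,z_{A^c})$ or $\pm F(z_A,\cdot_{A^c})$ with $z\in\mathcal X$. It replaces $Q_j$ by the law proportional to $Q_je^{\varepsilon g}$.

Run the process for $r=\lceil4\varepsilon^{-2}\log|\mathcal X|\rceil+1$ rounds. Let $\mathcal T$ consist of $\mathcal F$ and all outputs, over all configurations and all sequences of replies. There are at most $(4\varepsilon^{-2}|\mathcal M||\mathcal F|)^M$ configurations, and each yields at most $r(8|\mathcal X|+4)^r$ outputs. This proves the size bound.

**Correctness.** Suppose that the exceptional set of $(P_0,P_1)$ has measure greater than $\beta_0$. Its part in $[2\alpha,1-2\alpha]$ has measure greater than $\beta_0/2$. By Lemma A.2, it contains $M$ points with pairwise distances in $[2\alpha\omega,\alpha\eta/2]$.

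For each point choose a witnessing mask, a value of $u$ and a test in $\mathcal F$. Round both parameters down to multiples of $\varepsilon$. By (1), rounding changes each $D_A$ by at most $6\varepsilon$. We obtain a configuration with
$$\|D_{A_i}(P_{t_i})\|_{\mathcal T}\le7\varepsilon,\qquad|D_{A_i}(P_{u_i})(f_i)|>\delta_1-6\varepsilon .$$

Run its process. In both (a) and (b),
$$|(D_A(P_t)-D_A(Q_t))(F)|\ge7\varepsilon .$$
By (1) and averaging over $z$, some allowed $g$ has $(P_t-Q_t)(g)\ge\varepsilon$. Hence $(P_j-Q_j)(g)\ge\varepsilon$ for some $j\in\{0,1\}$. Give the reply $(j,g)$.

By Hoeffding's lemma, $\mathrm{KL}(P_j\|Q_j)$ changes by
$$-\varepsilon P_j(g)+\log Q_j(e^{\varepsilon g})\le-\varepsilon(P_j-Q_j)(g)+\varepsilon^2/2\le-\varepsilon^2/2 .$$
The sum of the two divergences starts at no more than $2\log|\mathcal X|$. After $r$ rounds it is negative, a contradiction. ∎

### C.2 Proof of Theorem 3.3

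Let $\mathcal Z=\{(z_A,z'_{A^c}):A\in\mathcal M,\ z,z'\in\mathcal X\}$, which contains $\mathcal X$. For each union $T$ of two masks in $\mathcal M$, let
$$\mathcal F_T=\{x\mapsto\ell_{h,y}(x_T,z_{T^c}):h\in\mathcal H,\ y\le K,\ z\in\mathcal Z\}.$$
Let $\mathcal F$ consist of all these functions and their pairwise products. Then $\log|\mathcal F|=O(L+\log K)$. Obtain $\mathcal T$ and $\varepsilon$ from Lemma C.1 with $\delta_1=(\delta/42)^2$ and $\beta_0=\sigma\beta/(16Km^2)$.

**Sampling.** Condition on $\pi$. By Hoeffding's inequality and a union bound, $n\ge\Lambda^cL$ ensures the following with probability at least $1-\beta/2$. For all $y$, $F\in\mathcal T$, $A\in\mathcal M$ and $z\in\mathcal X$,
$$\big|(\widehat P^y-P^y)\big(F(\cdot_A,z_{A^c})\big)\big|\le\varepsilon/6 .$$
The case $A=I$ covers $F$ itself. By (1), $\|D_A(\widehat P^y)-D_A(P^y)\|_{\mathcal T}\le\varepsilon/2$. This proves (i). It also shows that every accepted mask has $\|D_A(P^y)\|_{\mathcal T}\le\varepsilon$.

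Each $B_j^c=T_{j-1}\cup T_j^c$ is a union of two masks. So we also have $|\widehat R^\dagger-R^\dagger|\le\varepsilon/6\le\delta/2$ for all $h$ and $\mathcal B$.

**One side is stable.** By Lemmas B.1 and C.1, outside a further event of probability $\beta/2$, every accepted $A$ satisfies
$$\|D_A((P_e^y+P^y_{e'})/2)\|_{\mathcal F}\le\delta_1\quad\text{for all }y,e,e'. \tag{10}$$
Fix a class and omit it from the notation. Define $d_T(e,e')=\|P_e-P_{e'}\|_{\mathcal F_T}$. Call $T$ *stable* if $d_T$ has diameter at most $9\sqrt{\delta_1}$.

Apply (2) at $t=1/2$ to the products of a test in $\mathcal F_A$ and a test in $\mathcal F_{A^c}$. With (10), this gives $d_A\,d_{A^c}\le8\delta_1$. By Lemma B.2, for every accepted $A$, either $A$ or $A^c$ is stable.

**Only one block moves.** Take an accepted block system. The empty mask is stable, so there is a least $j\ge1$ for which $T_j^c$ is stable. Then $T_{j-1}$ is also stable, because either it is empty or its complement is not stable.

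Write $U=T_{j-1}$, $B=B_j$ and $W=T_j^c$. Starting from $P_e$, change the law in five steps and track the expectation of $\ell_{h,y}$.

| New law | Change at most | Reason |
|---|---|---|
| $(P_e)_U\times(P_e)_{B\cup W}$ | $\delta_1$ | (10) for $U$, with a test in $\mathcal F_I$ |
| $P_U\times(P_e)_{B\cup W}$ | $9\sqrt{\delta_1}$ | $U$ is stable |
| $P_U\times(P_e)_B\times(P_e)_W$ | $\delta_1$ | (10) for $T_j$, with tests in $\mathcal F_{U^c}$ |
| $P_U\times(P_e)_B\times P_W$ | $9\sqrt{\delta_1}$ | $W$ is stable |
| $(P_e)_B\times P_{U\cup W}$ | $\varepsilon$ | $U$ is accepted, with tests in $\mathcal F_{U\cup W}$ |

In each step we fix the values of the factors that do not change. The second and fourth steps also use that $P$ is an average of the environments.

The total change is at most $21\sqrt{\delta_1}=\delta/2$. The final expectation is at most $\max_{z\in\mathcal X}\mathbb E_{x\sim P}\,\ell_{h,y}(z_B,x_{B^c})$. Averaging over classes gives $R^e(h)\le R^\dagger(h,\mathcal B)+\delta/2$, which proves (ii).

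By (i), every block system with independent blocks is feasible for (4). Together with (ii) and $|\widehat R^\dagger-R^\dagger|\le\delta/2$, this proves (iii). ∎

### C.3 Proof of Corollary 3.5

Work on the event of Section C.2, in class $y_0$. If $h$ reads only $A$, then $\ell_{h,y_0}\in\mathcal F_A$. Since $9\sqrt{\delta_1}<\delta$, Assumption 3.4 implies that every stable mask in $\mathcal M$ avoids $A_s$.

(i) The stable masks $U$ and $W$ above avoid $A_s$, so $A_s\subseteq B$. Thus $(X_{B^c},Y)$ has the same law in the pool and in any test environment. Couple the two so that these variables agree. Only the vote of $B$ can differ, and it changes any lead by at most two.

(ii) Under PIIF, $D_{A_s}(P^y)=0$ for all $y$, so $A_s$ is accepted. Every accepted mask has a stable side, so it either avoids $A_s$ or contains it. This gives both statements about minimal masks. Every other minimal mask has score at most $\Phi(A_c)<\Phi(A_s)$. ∎

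## Appendix D: Proof of Theorem 3.6

Consider the finite zero-sum game in which the adversary chooses, for each class, a block and a replacement value. Its value is $V$.

By the minimax theorem, there are laws $\lambda_y$ on $[k]$ and laws $Q_{j,y}$ on the values of $B_j$ such that every randomized $h$ satisfies
$$\sum_yp_y\sum_j\lambda_y(j)\,\big(Q_{j,y}\times\bar P^y_{B_j^c}\big)(\ell_{h,y})\ge V. \tag{11}$$
We build environments that play this strategy and hide the chosen blocks among decoys.

Take $m=2$ and $a=(1,0)$, so that $\pi_2\le\sigma$. Draw $J=(J_y)_y\in[k]^K$ with independent coordinates $J_y\sim\lambda_y$. For every other tuple $\iota\in[k]^K$, draw an independent variable $t_\iota$ with the law of $\pi_2$. Set
$$w_{j,y}=\prod_{\iota\ne J:\ \iota_y=j}(1-t_\iota).$$

In environment 1 and class $y$, the blocks are independent, and $B_j$ has law $w_{j,y}\bar P^y_{B_j}+(1-w_{j,y})Q_{j,y}$. Environment 2 is the same, except that $B_{J_y}$ has law $Q_{J_y,y}$. This is a PIIF model with $A_s=\bigcup_yB_{J_y}$, and it is chosen independently of $\pi$.

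Now put $t_J=\pi_2$. In the pool the blocks are independent, and $B_j$ has law
$$\bar w_{j,y}\bar P^y_{B_j}+(1-\bar w_{j,y})Q_{j,y},\qquad\bar w_{j,y}=\prod_{\iota:\ \iota_y=j}(1-t_\iota).$$
Since $\sum_j(1-\bar w_{j,y})\le\sum_\iota t_\iota\le k^K\sigma$, part (i) follows.

Given $J$, the variables $(t_\iota)_\iota$ are independent with a common law that does not depend on $J$. The pooled laws are a function of these variables. They are therefore independent of $J$, and so is the learner's output $h$.

In class $y$, environment 2 can be coupled with $Q_{J_y,y}\times\bar P^y_{B_{J_y}^c}$ so that the two disagree with probability at most $k^K\sigma$. Averaging over $J$ and applying (11) gives $\mathbb E\,R^2(h)\ge V-k^K\sigma$. ∎
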